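# A Baire Theorem for Graph-Convex Mappings, and Its Failure in Four Parameters

Claude

*Autonomous unpublished manuscript*

We ask which closed-valued, graph-convex mappings $S:\mathbb R^M\rightrightarrows\mathbb R^N$ are pointwise limits of mappings with closed convex graphs. It is necessary that $S^{-1}(U)$ be an $F_\sigma$ set for every open $U$. We prove that this condition is sufficient when $M\le3$, and that it is not when $M\ge4$, even for $N=1$ and a compact domain. More precisely, it is sufficient for all mappings whose domain has a given closure $Y$ if, and only if, $Y$ has no proper face of dimension at least four and only countably many faces of dimension at least two. The same holds for limits of lower semicontinuous bivariate convex functions under epi-convergence in one variable. In every dimension, the condition characterizes the uniform limits of these pointwise limits of mappings.

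*Keywords:* Convex functions, graph-convex mappings, epi-convergence, pointwise convergence, Baire classes, faces of convex sets

*Mathematics Subject Classification:* 49J53, 26E25, 26A21, 52A41, 54C60

## Introduction

Let $f_n$ be lower semicontinuous (lsc) convex functions on $\mathbb R^N\times\mathbb R^M$, and suppose that $f_n(\cdot,y)$ epi-converges to $f(\cdot,y)$ for every $y$. Bagh [1] showed that the convergence is then joint, provided that $f$ is lsc and the projection of its domain on $\mathbb R^M$ has interior points. He obtained a parallel result for pointwise convergent graph-convex mappings. He also showed that the limit is automatically closed when that projection is all of $\mathbb R^M$ [1, Corollary 1.14 and Theorem 2.4]. In general it is not closed. Which functions and mappings can then occur as limits?

Lebesgue's classical theorem suggests an answer. A real function is a pointwise limit of continuous functions exactly when the preimages of open sets are $F_\sigma$. Likewise, if $S$ is a pointwise limit of mappings with closed graphs, then $S^{-1}(U)$ is $F_\sigma$ for every open $U$. One may hope that this condition and convexity of the graph describe the limits completely. For convex sets, and for convex functions of $y$ alone, the corresponding statement is easy in every dimension, because a convex $F_\sigma$ set is an increasing union of compact convex sets. That argument is not available for mappings. Already a single-valued function of the first Baire class can have a graph that is not $F_\sigma$.

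We show that this description is correct for at most three parameters and incorrect for four or more. We also find exactly which closures of the domain make it correct. For $M\ge4$ we do not give a criterion for an individual mapping, but we prove that no purely topological criterion exists.

The closest earlier work concerns sets and single-valued functions. Klee asked whether every convex Borel set can be generated from closed convex sets by monotone limits (see [9]). Larman [4] proved this in $\mathbb R^3$, and Preiss [6] in all finite dimensions. Saint Raymond [10] studied convex functions of the first Baire class on compact convex sets. Kalenda and Spurný [2] studied Baire classes of vector-valued affine functions and affine Baire selections of graph-convex mappings. Their counterexamples are infinite dimensional, whereas ours has its graph in $\mathbb R^5$. We are not aware of earlier work on the question above.

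Section 1 contains the main result. Sections 2 and 3 give three results that hold in every dimension, on uniform limits, iterated limits and continuous approximations.

## 1. The main result

Throughout, $M,N\ge1$, functions take values in $\mathbb R\cup\{+\infty\}$, and mappings have closed, possibly empty, values. We write $B(x,r)$ for an open ball and $\mathbb B$ for the closed unit ball. For $S:\mathbb R^M\rightrightarrows\mathbb R^N$, put
$$\operatorname{gph}S=\{(y,x)\mid x\in S(y)\},\qquad S^{-1}(U)=\{y\mid S(y)\cap U\ne\emptyset\},$$
and $\operatorname{dom}S=S^{-1}(\mathbb R^N)$. Sets converge in the Painlevé–Kuratowski sense [8, Chapter 4].

We say that $S$ is of *lower class one* if $S^{-1}(U)$ is $F_\sigma$ for every open $U$. We call $S$ *approximable* if there are mappings $S_n$ with closed convex graphs such that $S_n(y)\to S(y)$ for every $y\in\mathbb R^M$.

Let $f$ be a function on $\mathbb R^N\times\mathbb R^M$ whose sections $f(\cdot,y)$ are lsc, and put $E_f(y)=\operatorname{epi}f(\cdot,y)$. We say that $f$ is of *lower class one* if $E_f$ is. This means that
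$$\{y\mid f(x,y)<\alpha\text{ for some }x\in U\}$$
is $F_\sigma$ for every open $U$ and every real $\alpha$. We call $f$ *approximable* if there are lsc convex functions $f_n$ on $\mathbb R^N\times\mathbb R^M$ such that $f_n(\cdot,y)$ epi-converges to $f(\cdot,y)$ for every $y$.

A *face* of a convex set $X$ is a nonempty convex subset that contains every segment of $X$ whose relative interior it meets. It is *proper* if it differs from $X$. We use the following facts from [7, Section 18], which do not require $X$ to be closed.

- The relative interiors of the faces partition $X$.
- A convex subset of $X$ whose relative interior meets a face lies in that face.
- A proper face lies in the relative boundary of $X$ and has smaller dimension.
- Every face is relatively closed in $X$.

**Theorem 1.1.** *Let $Y\subset\mathbb R^M$ be a nonempty closed convex set. The following are equivalent:*

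(i) *every graph-convex mapping $S:\mathbb R^M\rightrightarrows\mathbb R^N$ of lower class one with $\operatorname{cl}\operatorname{dom}S=Y$ is approximable;*

(ii) *every convex function $f$ on $\mathbb R^N\times\mathbb R^M$ of lower class one with $\operatorname{cl}\operatorname{dom}E_f=Y$ is approximable;*

(iii) *every proper face of $Y$ has dimension at most three, and only countably many faces of $Y$ have dimension at least two.*

The idea is to approximate selections of $S$ by continuous functions and then take convex hulls of their graphs. Taking a convex hull spreads an error over a whole face of the domain, so the approximation has to be uniform on faces. Countably many faces can be handled by Mazur's theorem. All the edges, of which there may be uncountably many, can be handled at once by a selection theorem. For uncountably many discs, a category argument shows that errors cannot be avoided.

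**Remark 1.2.** Condition (iii) does not involve $N$. It holds for strictly convex bodies of any dimension and for polyhedra of dimension at most four. It fails for the product of two discs and for the five-dimensional cube.

We begin with three elementary lemmas.

**Lemma 1.3.** *An approximable mapping is graph-convex and of lower class one. An approximable function is convex and of lower class one.*

**Proof.** Convexity passes to the limit. If $S_n\to S$ pointwise and $U$ is open, then
$$S^{-1}(U)=\bigcup_K\ \bigcup_m\ \bigcap_{n\ge m}S_n^{-1}(K),\tag{1}$$
where $K$ ranges over the closed balls in $U$ with rational center and radius. Each $S_n^{-1}(K)$ is closed when $\operatorname{gph}S_n$ is closed. For functions, apply this to $E_f$. $\square$

**Lemma 1.4.** *A convex set $X$ of dimension at most three has only countably many faces of dimension at least two.*

**Proof.** Only the case $\dim X=3$ needs an argument. Let $\Phi$ be a face of dimension two. Its plane supports $X$, and a cone over $\Phi$ with apex in $\operatorname{ri}X$ contains a half-ball about each point of $\operatorname{ri}\Phi$. Hence $\operatorname{ri}\Phi$ is open in the relative boundary of $X$. These open sets are pairwise disjoint, and the boundary is separable. $\square$

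For a graph-convex $S$ and a face $\Phi$ of $\operatorname{dom}S$, define the closed convex set
$$\Gamma_\Phi=\operatorname{cl}\bigl(\operatorname{gph}S\cap(\Phi\times\mathbb R^N)\bigr).$$
The next lemma is a local form of [1, Theorem 2.4].

**Lemma 1.5.** *If $y\in\operatorname{ri}\Phi$ and $(y,x)\in\Gamma_\Phi$, then $x\in S(y)$.*

**Proof.** The convex set $C=\operatorname{gph}S\cap(\Phi\times\mathbb R^N)$ projects onto $\Phi$, so there is a point $(y,x_0)\in\operatorname{ri}C$ [7, Theorem 6.6]. The open segment from this point to $(y,x)$ lies in $C$, and $S(y)$ is closed. $\square$

We turn to selections. Fix a nonempty compact convex set $Z\subset\mathbb R^M$. Let $\mathcal A$ be the set of functions $\varphi:Z\to\mathbb R$ for which some sequence of continuous functions on $Z$ converges to $\varphi$ uniformly on each segment of $Z$. Single points count as segments. A vector function belongs to $\mathcal A$ if its coordinates do.

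**Lemma 1.6.**

(a) *If $\varphi_1,\dots,\varphi_k\in\mathcal A$ and $F:\mathbb R^k\to\mathbb R$ is continuous, then $F(\varphi_1,\dots,\varphi_k)\in\mathcal A$. If $\varphi\in\mathcal A$ is everywhere positive, then $1/\varphi\in\mathcal A$.*

(b) *$\mathcal A$ is closed under uniform limits.*

(c) *$\mathcal A$ contains every finite lsc convex function on $Z$.*

**Proof.** Members of $\mathcal A$ are continuous on each segment. Hence they are bounded there, and a positive one is bounded away from zero there. This gives (a). For the reciprocal, use $1/\max\{\varphi_n,1/n\}$, where the $\varphi_n$ approximate $\varphi$.

A uniform limit of members of $\mathcal A$ can be written as $\sum_{k\ge0}\psi_k$, with $\psi_k\in\mathcal A$ and $|\psi_k|\le2^{-k}$ for $k\ge1$. Choose continuous approximations $\psi_{k,n}$ of $\psi_k$, truncated at $\pm2^{-k}$ for $k\ge1$. Then $\sum_{k\le n}\psi_{k,n}$ converges to the sum uniformly on each segment. This proves (b).

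A finite lsc function on $Z$ is an increasing limit of continuous functions. If it is convex, its restriction to a segment is also upper semicontinuous, and Dini's theorem gives (c). $\square$

Call a subset of $Z$ *$\mathcal A$-open* if it has the form $\{\varphi>0\}$ with $\varphi\in\mathcal A$. We may always take $0\le\varphi\le1$. Finite intersections and countable unions of $\mathcal A$-open sets are $\mathcal A$-open, as one sees from $\min\{\varphi_1,\varphi_2\}$ and $\sum_j2^{-j}\varphi_j$.

If $S$ is graph-convex and of lower class one and $U$ is an open ball, then $S^{-1}(U)$ is a convex $F_\sigma$ set. It is therefore an increasing union of compact convex sets.

**Lemma 1.7.** *Let $S$ be graph-convex and of lower class one, and suppose that $Z\subset S^{-1}(B(x_0,r))$. Then there is $\sigma\in\mathcal A$ such that $\sigma(y)\in S(y)$ and $|\sigma(y)-x_0|\le2r$ for all $y\in Z$.*

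**Proof.** We first show that $Z\cap S^{-1}(U)$ is $\mathcal A$-open for every open ball $U$. This set is a countable union of nonempty compact convex sets $C$, each contained in $S^{-1}(U')$ for some open ball $U'$ with $\operatorname{cl}U'\subset U$. For such a $C$, put
$$\theta(y)=\min\{t\in[0,1]\mid y\in(1-t)C+tZ\},\qquad y\in Z.$$
The admissible pairs $(y,t)$ form the compact convex set $\operatorname{conv}\bigl((C\times\{0\})\cup(Z\times\{1\})\bigr)$. Hence $\theta$ is lsc and convex, and so $\theta\in\mathcal A$.

Choose $\eta>0$ such that $(1-t)U'+tB(x_0,r)\subset U$ for $0\le t<\eta$. Graph-convexity gives
$$C\subset\{\theta<\eta\}\subset Z\cap S^{-1}(U).$$
Taking the union over $C$ proves the claim.

We now run Michael's iteration [5] inside $\mathcal A$. Put $r_k=2^{-k}r$ and $\sigma_0\equiv x_0$. Suppose that $\sigma_k\in\mathcal A$ is bounded and that $d(\sigma_k(y),S(y))<r_k$ on $Z$. For a dense sequence $(z_j)$ in $\mathbb R^N$, the sets
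$$V_j=\{y\in Z\mid d(z_j,S(y))<r_{k+1},\ |z_j-\sigma_k(y)|<r_k\}$$
are $\mathcal A$-open and cover $Z$. Discard the empty ones. The remaining $z_j$ then form a bounded set. Write $V_j=\{\varphi_j>0\}$ with $\varphi_j\in\mathcal A$ and $0\le\varphi_j\le1$, and define
$$\sigma_{k+1}=\frac{\sum_j2^{-j}\varphi_jz_j}{\sum_j2^{-j}\varphi_j}.$$
By Lemma 1.6, $\sigma_{k+1}\in\mathcal A$. Since $S(y)$ is convex, we have $d(\sigma_{k+1}(y),S(y))<r_{k+1}$. We also have $|\sigma_{k+1}-\sigma_k|\le r_k$. Thus the $\sigma_k$ converge uniformly, and their limit has the required properties. $\square$

We use Mazur's theorem in the following form. If continuous functions on a compact metric space are uniformly bounded and tend to zero pointwise, then they have convex combinations of arbitrarily small supremum norm.

**Proposition 1.8.** *Let $S$ be graph-convex and of lower class one. Assume that $X=\operatorname{dom}S$ has only countably many faces of dimension at least two. Then $S$ is the pointwise limit of mappings $S_n$ with compact convex graphs and $\operatorname{dom}S_n\subset X$.*

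**Proof.** We may assume that $X\ne\emptyset$. For each open ball $B$ with rational center and radius, exhaust $S^{-1}(B)$ by compact convex sets. This produces balls $B_i=B(x_i,r_i)$ and nonempty compact convex sets $Z_i\subset S^{-1}(B_i)$, $i\ge1$, such that
$$\forall(y,x)\in\operatorname{gph}S,\ \forall\varepsilon>0,\ \exists i:\quad y\in Z_i,\quad x\in B_i,\quad r_i<\varepsilon.\tag{2}$$
Let $\sigma_i$ be the selection on $Z_i$ given by Lemma 1.7. Choose continuous functions $\sigma_{i,n}:Z_i\to x_i+2r_i\mathbb B$ that converge to $\sigma_i$ uniformly on each segment. The restriction on their values is met by projecting onto the ball.

We can arrange that, for every $i$ and every face $\Phi$ of $X$,
$$\sup_{y\in Z_i\cap\Phi}d\bigl((y,\sigma_{i,n}(y)),\Gamma_\Phi\bigr)\to0\qquad(n\to\infty).\tag{3}$$
Here and below, a supremum over the empty set is zero. The set $Z_i\cap\Phi$ is compact and convex. If $\dim\Phi\le1$, it is empty or a segment, so (3) already holds.

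Enumerate the other faces as $\Phi_1,\Phi_2,\dots$, and fix $i$ and $n$. On the disjoint union of the sets $Z_i\cap\Phi_l$, $l\le n$, the functions
$$y\mapsto d\bigl((y,\sigma_{i,m}(y)),\Gamma_{\Phi_l}\bigr),\qquad m\ge n,$$
are continuous and uniformly bounded, and they tend to zero pointwise. Some convex combination of them is at most $1/n$. Replace $\sigma_{i,n}$ by the same combination of the original $\sigma_{i,m}$, $m\ge n$. The distance to $\Gamma_{\Phi_l}$ is a convex function, so this gives (3) for every $\Phi_l$. Uniform convergence on segments is preserved.

Next we cut down the graphs of these functions, so that those with large $i$ are accurate for every $n$. Define the compact sets
$$C_{i,n}=\bigcup\{Z_j\times\operatorname{cl}B_j\mid j\le n,\ r_j\le1/i\},$$
$$H_n=\bigcup_{i\le n}\bigl(\operatorname{gph}\sigma_{i,n}\cap C_{i,n}\bigr).$$
Every $(y,x)\in C_{i,n}$ satisfies $d(x,S(y))\le2/i$. Use this bound for large $i$, and (3) for the finitely many remaining $i$. For every face $\Phi$ we obtain
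$$\sup\{d((y,x),\Gamma_\Phi)\mid(y,x)\in H_n,\ y\in\Phi\}\to0.\tag{4}$$

Let $S_n$ be the mapping with graph $\operatorname{conv}H_n$. Its domain lies in $X$, so only points $y\in X$ need to be considered.

Let $\Phi$ be the face with $y\in\operatorname{ri}\Phi$. A point $(y,x)\in\operatorname{gph}S_n$ is a convex combination, with positive weights, of points of $H_n$. Since $\Phi$ is a face, all of these lie over $\Phi$. By (4) and Lemma 1.5, $\limsup_nS_n(y)\subset S(y)$.

Conversely, let $x\in S(y)$ and $\varepsilon>0$, and take $i$ as in (2). Then $|\sigma_i(y)-x|<3\varepsilon$. Applying (2) to $(y,\sigma_i(y))$ gives $j$ with $y\in Z_j$, $\sigma_i(y)\in B_j$ and $r_j\le1/i$. Since $B_j$ is open, $(y,\sigma_{i,n}(y))\in H_n$ for all large $n$. Hence $\sigma_i(y)\in\liminf_nS_n(y)$. This lower limit is closed and $\varepsilon$ was arbitrary, so it contains $x$. $\square$

We now construct the counterexample. Let $D$ be the closed unit disc in $\mathbb R^2$, and let $\mathbb T$ be its boundary.

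**Proposition 1.9.** *Let $X\subset\mathbb R^M$ be a convex $F_\sigma$ set, and let $A$ be a nonempty compact metric space without isolated points. Suppose that $e:A\times D\to X$ is continuous and injective and that, for each $a\in A$, the map $e(a,\cdot)$ is affine and $e(a,D)$ is a face of $X$.*

*Then there is a graph-convex mapping $S:\mathbb R^M\rightrightarrows\mathbb R^N$ of lower class one, with domain $X$, that is not approximable. Its values on $X$ are subintervals of $[0,1]$, and it equals $[0,1]$ on $X\setminus e(A\times D)$.*

Here $\mathbb R$ is identified with the first axis of $\mathbb R^N$.

**Proof.** Choose pairwise distinct points $a_{km}\in A$, $k,m\ge1$, such that $\{a_{km}\mid m\ge1\}$ is dense for each $k$. Let $Q$ be the set of all these points. Choose a dense sequence $(c_k)$ in $\mathbb T$, and points $b_{km}\in\mathbb T\setminus\{c_k\}$ with $b_{km}\to c_k$ as $m\to\infty$. Put
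$$P_k=\{e(a_{km},b_{km})\mid m\ge1\}.$$
The set $P_k$ is $G_\delta$, since it is obtained from the compact set $P_k\cup e(A\times\{c_k\})$ by removing the compact set $e(A\times\{c_k\})$.

For $y\in X$, define
$$S(y)=\begin{cases}\{0\},&y\in e(a,D)\text{ for some }a\notin Q,\\ [1/k,1],&y\in P_k,\\ [0,1],&\text{otherwise.}\end{cases}$$
Write $S(y)=[l(y),u(y)]$. The function $l\ge0$ vanishes except at extreme points of $X$, so it is convex. The function $u$ is $0$ on a union of faces and $1$ elsewhere, so it is concave. Thus $S$ is graph-convex.

For $\beta>0$ and $0\le\alpha<1$, the sets
$$\{l<\beta\}=X\setminus\bigcup_{k\le1/\beta}P_k,$$
$$\{u>\alpha\}=\bigl(X\setminus e(A\times D)\bigr)\cup e(Q\times D)$$
are $F_\sigma$. For other $\alpha$ and $\beta$, they are empty or equal to $X$. If $\alpha<\beta$, then $S^{-1}((\alpha,\beta))=\{l<\beta\}\cap\{u>\alpha\}$. Hence $S$ is of lower class one.

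Suppose that mappings $S_n$ with closed convex graphs converge pointwise to $S$. Intersecting their values with $2\mathbb B$ preserves the convergence, so we may assume that all values lie in $2\mathbb B$. Put $G_n(a,b)=S_n(e(a,b))$. The set on which $G_n$ is nonempty is then closed, and the set on which its value lies in a given open set is open.

The closed sets
$$\{(a,b)\in A\times\mathbb T\mid G_n(a,b)\ne\emptyset\text{ for all }n\ge p\},\qquad p\ge1,$$
cover $A\times\mathbb T$. By Baire's theorem, one of them, with index $p_0$, contains a nonempty open rectangle $U\times V$. Fix $k$ with $c_k\in V$, and let $W$ be the open half-space of points whose first coordinate exceeds $1/(2k)$.

For $p\ge p_0$, the set
$$O_p=\{a\in U\mid G_n(a,b)\subset W\text{ for some }n\ge p\text{ and }b\in V\}$$
is open. It contains $a_{km}$ whenever $a_{km}\in U$ and $b_{km}\in V$, because $G_n(a_{km},b_{km})\to[1/k,1]$. Since $b_{km}\in V$ for all but finitely many $m$, the set $O_p$ is dense in $U$.

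A second application of Baire's theorem gives a point $a\notin Q$ that belongs to every $O_p$. By the choice of $U\times V$, there are $n_j\to\infty$, points $b_j\in V$, and points $x_j\in G_{n_j}(a,b_j)\cap W$.

Inscribe an equilateral triangle in $\mathbb T$. At each of its three vertices, $G_n(a,\cdot)$ converges to $\{0\}$. The triangle contains $\frac12D$, so convexity provides points $z_j\in G_{n_j}(a,-b_j/2)$ with $z_j\to0$. Using convexity again,
$$\tfrac13x_j+\tfrac23z_j\in G_{n_j}(a,0).$$
These points have a cluster point whose first coordinate is at least $1/(6k)$. This contradicts $G_n(a,0)\to\{0\}$. $\square$

**Proof of Theorem 1.1.** Assume (iii), and let $X$ be a convex set with $\operatorname{cl}X=Y$. A proper face of $X$ lies in the relative boundary of $Y$, hence in a proper face $\Psi$ of $Y$, and it is a face of $X\cap\Psi$. By (iii) and Lemma 1.4, $X$ has only countably many faces of dimension at least two. Proposition 1.8 now gives (i).

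To obtain (ii), apply Proposition 1.8 to $E_f:\mathbb R^M\rightrightarrows\mathbb R^{N+1}$, and put
$$f_n(x,y)=\inf\{t\mid(x,t)\in S_n(y)\}.$$
These functions are lsc and convex, and the infimum is attained when it is finite. If $y\notin\operatorname{dom}E_f$, then $f_n(\cdot,y)\equiv+\infty\equiv f(\cdot,y)$.

Let $y\in\operatorname{dom}E_f$. The inclusion $E_f(y)\subset\liminf_nS_n(y)$ supplies recovery sequences. The opposite inclusion gives $\liminf_nf_n(x_n,y)\ge f(x,y)$ whenever $x_n\to x$, unless $f_n(x_n,y)\to-\infty$ along a subsequence. In that case, join the points $(x_n,f_n(x_n,y))$ to points of $S_n(y)$ that converge to some $(x',t')\in E_f(y)$. These segments show that $(x',t)\in E_f(y)$ for all $t<t'$, which is impossible. This proves (ii).

Now assume that (iii) fails. We find $X$, $A$ and $e$ as in Proposition 1.9, with $\operatorname{cl}X=Y$.

*Case 1: $Y$ has a proper face $\Psi$ of dimension at least four.* Let $K\subset\Psi$ be an injective affine image of $D\times D$, and put $X=\operatorname{ri}Y\cup K$. This is a convex $F_\sigma$ set, and $K=X\cap\Psi$ is a face of it. The images of the discs $\{a\}\times D$, $a\in\mathbb T$, are faces of $K$, and hence of $X$. We take $A=\mathbb T$.

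*Case 2: all proper faces of $Y$ have dimension at most three.* Put $k=3$ if $Y$ has uncountably many faces of dimension three, and $k=2$ otherwise. Let $E$ be the union of the proper faces of dimension greater than $k$. It is an $F_\sigma$ set. By the failure of (iii) and Lemma 1.4, uncountably many proper faces of dimension $k$ have relative interiors disjoint from $E$.

Let $\mathcal P$ be the set of injective affine maps $a:\mathbb R^k\to\mathbb R^M$ that send $\mathbb B$ into the relative boundary of $Y$ and satisfy $a(0)\notin E$. It is a $G_\delta$ subset of a Euclidean space, hence a Polish space. For $a\in\mathcal P$, let $\Psi_a$ be the face of $Y$ with $a(0)\in\operatorname{ri}\Psi_a$. This face contains $a(\mathbb B)$. Since $a(0)\notin E$, it has dimension $k$ and is maximal among the proper faces. Its affine hull is $a(\mathbb R^k)$.

The map $a\mapsto a(\mathbb R^k)$, from $\mathcal P$ to the space of $k$-planes, is continuous and takes uncountably many values. A continuous map from a Polish space to a metric space with uncountably many values is injective on some Cantor set [3, §36]. Let $A\subset\mathcal P$ be such a set. Regard $D$ as a subset of $\mathbb R^k$, and put
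$$e(a,b)=a(b/2),\qquad X=\operatorname{ri}Y\cup e(A\times D).$$
The discs $e(a,D)$ lie in the relative interiors of distinct maximal proper faces. An open segment joining two different discs lies in $\operatorname{ri}Y$, since otherwise one proper face would contain both of the corresponding faces. Thus $X$ is a convex $F_\sigma$ set, $e$ is continuous and injective, and $e(a,D)=X\cap\Psi_a$ is a face of $X$.

In both cases, Proposition 1.9 gives a mapping $S$ that violates (i). Let $f(x,y)$ be $0$ if $x\in S(y)$ and $+\infty$ otherwise. Then $f$ is convex and of lower class one. If lsc convex functions $f_n$ approximated $f$, the mappings $y\mapsto\{x\mid f_n(x,y)\le1\}$ would have closed convex graphs and would converge pointwise to $S$. Hence (ii) fails as well. $\square$

**Corollary 1.10.** *If $M\le3$, a mapping $S:\mathbb R^M\rightrightarrows\mathbb R^N$ is approximable if, and only if, it is graph-convex and of lower class one. A function on $\mathbb R^N\times\mathbb R^M$ with lsc sections is then approximable if, and only if, it is convex and of lower class one.*

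*If $M\ge4$, both statements fail for every $N\ge1$. The counterexample $S$ can be taken with a bounded graph and a compact domain with nonempty interior.*

**Proof.** For $M\le3$, combine Lemmas 1.3 and 1.4 with Theorem 1.1. For $M\ge4$, apply Proposition 1.9 with
$$X=D\times D\times[-1,1]^{M-4},\qquad A=\mathbb T,\qquad e(a,b)=(a,b,1,\dots,1).$$
For functions, take the indicator function of the resulting graph. $\square$

## 2. Set-Valued Analysis

This section describes the class of approximable mappings in arbitrary dimension. We say that $S_k\to S$ *uniformly* if there are $\varepsilon_k\to0$ such that, for all $y$,
$$S(y)\subset S_k(y)+\varepsilon_k\mathbb B,\qquad S_k(y)\subset S(y)+\varepsilon_k\mathbb B.$$

**Theorem 2.1.** *For all $M$ and $N$, a mapping is a uniform limit of approximable mappings if, and only if, it is graph-convex and of lower class one.*

**Proof.** A uniform limit $S$ of approximable mappings $S_k$ is graph-convex. For open $U$,
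$$S^{-1}(U)=\bigcup_kS_k^{-1}\bigl(\{x\mid d(x,\mathbb R^N\setminus U)>\varepsilon_k\}\bigr),$$
so $S$ is of lower class one by Lemma 1.3.

Conversely, choose $Z_i$ and $B_i$ as in (2). This step did not use any assumption on faces. For $\varepsilon>0$, the compact convex sets
$$\operatorname{conv}\bigcup\{Z_i\times\operatorname{cl}B_i\mid i\le n,\ r_i\le\varepsilon\}$$
increase with $n$. They are therefore the graphs of mappings that converge pointwise, say to $S^\varepsilon$. By (2) and graph-convexity, $S(y)\subset S^\varepsilon(y)\subset S(y)+2\varepsilon\mathbb B$ for every $y$. $\square$

**Corollary 2.2.** *Let $M\ge4$.*

(a) *The class of approximable mappings is not closed under uniform limits.*

(b) *There are a graph-convex mapping $S$ and a homeomorphism $h$ of $\mathbb R^M$ such that $S\circ h$ is approximable and $S$ is not.*

**Proof.** Part (a) follows from Theorem 2.1 and Corollary 1.10.

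For (b), take $S$ and $X$ from the proof of Corollary 1.10, and let $h$ be the positively homogeneous radial homeomorphism that carries $\mathbb B$ onto $X$. The mapping $S\circ h$ is of lower class one and has domain $\mathbb B$. It equals $[0,1]$ on the open ball, and its values on the sphere are subintervals of $[0,1]$. Every point of the sphere is extreme, so $S\circ h$ is graph-convex. It is approximable by Theorem 1.1. $\square$

Thus, for $M\ge4$, no condition that is invariant under homeomorphisms of the parameter space can single out the approximable mappings among the graph-convex ones.

If limits may be iterated, the dimension plays no role. We derive this from Preiss's theorem [6]: every convex Borel subset of a Euclidean space belongs to the smallest family that contains the closed convex sets and is closed under increasing countable unions and decreasing countable intersections.

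**Theorem 2.3.** *Let $\mathcal B$ be the smallest class of mappings $\mathbb R^M\rightrightarrows\mathbb R^N$ that contains those with closed convex graphs and is closed under pointwise limits of sequences. Then $S\in\mathcal B$ if, and only if, $S$ is graph-convex and $S^{-1}(U)$ is Borel for every open $U$.*

**Proof.** Formula (1) remains true when each $K$ is replaced by its interior. This gives necessity.

For sufficiency, $S$ is the pointwise limit of the mappings $y\mapsto\operatorname{cl}(S(y)\cap B(0,R))$ as $R\to\infty$, and these satisfy the same hypotheses. So we may assume that all values of $S$ lie in $R\mathbb B$.

For a convex set $C\subset\mathbb R^M\times\mathbb R$, put
$$g_C(y)=\sup\{t\in[-R,R]\mid(y,t)\in C\}\quad\text{if }(y,-R)\in C,$$
and $g_C(y)=-\infty$ otherwise. This function is concave, and it is upper semicontinuous if $C$ is closed. If convex sets $C^n$ increase to their union $C$, or decrease to their intersection $C$, then $g_{C^n}\to g_C$ monotonically.

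Fix a dense sequence $(u_j)$ of unit vectors, and define
$$T(C_1,\dots,C_k;c)(y)=\{x\in R\mathbb B\mid\langle u_j,x\rangle\le g_{C_j}(y)+c\text{ for all }j\le k\}.$$
We claim that this mapping belongs to $\mathcal B$ for all convex Borel sets $C_j$ and all real $c$. The claim holds when the $C_j$ are closed.

Fix all entries but one, and suppress them from the notation. Suppose that $C^n\to C$ monotonically and that $T(C^n;c)\in\mathcal B$ for all $n$ and $c$. For $\varepsilon>0$, the monotone sequence $T(C^n;c+\varepsilon)$ has a pointwise limit $L_\varepsilon\in\mathcal B$, and
$$T(C;c)(y)\subset L_\varepsilon(y)\subset T(C;c+\varepsilon)(y).$$
Letting $\varepsilon$ decrease to zero shows that $T(C;c)\in\mathcal B$. Preiss's theorem, applied to one entry at a time, proves the claim.

Finally, let $C_j$ be the hypograph of the concave Borel function $y\mapsto\sup_{x\in S(y)}\langle u_j,x\rangle$. Then $T(C_1,\dots,C_k;0)$ decreases pointwise to $S$. $\square$

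## 3. Continuous approximations

A closed graph provides only one-sided continuity, and this is essential for the counterexample. When the approximating mappings are continuous, convexity of their graphs can be restored in every dimension. For scalar functions, approximation of this kind is the subject of [10]. The tool is again Mazur's theorem.

**Theorem 3.1.** *Let $S$ be graph-convex, with a bounded graph and a compact domain $X$. Suppose that, on $X$, it is the pointwise limit in the Hausdorff metric of continuous mappings with nonempty compact values. Then these mappings can be chosen graph-convex. In particular, $S$ is approximable.*

**Proof.** Let $T_n$ be the given mappings. Project their values onto a closed ball containing all values of $S$, and take convex hulls. Both operations are nonexpansive in the Hausdorff metric and leave $S$ unchanged. So we may assume that the $T_n$ are uniformly bounded and convex-valued.

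Put $d=M+N$. For points $y_0,\dots,y_d\in X$ and convex weights $t_0,\dots,t_d$, let $F_T$ be the least $\varepsilon\ge0$ such that
$$\sum_it_iT(y_i)\subset T\Bigl(\sum_it_iy_i\Bigr)+\varepsilon\mathbb B.$$
The functions $F_{T_n}$ are continuous and uniformly bounded on a compact space, and they converge pointwise to $F_S=0$. Moreover, $F_T$ is convex in $T$ with respect to Minkowski combinations. Hence, for each $n$, some convex Minkowski combination $T$ of the $T_m$, $m\ge n$, satisfies $F_T\le1/n$.

Let $K=\operatorname{conv}\operatorname{gph}T$. By Carathéodory's theorem, the fiber of $K$ over $y\in X$ lies in $T(y)+\frac1n\mathbb B$. Choose $0<\delta\le1/n$ so that $T(y)$ and $T(y')$ are within Hausdorff distance $1/n$ whenever $|y-y'|\le\delta$, and put
$$S_n(y)=\{x\mid(y,x)\in K+\delta\mathbb B\},\qquad y\in X.$$
This mapping has a compact convex graph, and
$$T(y)\subset S_n(y)\subset T(y)+\tfrac3n\mathbb B.$$
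It is continuous because $X$ lies in the interior of the projection of the compact convex set $K+\delta\mathbb B$ [8, Theorem 5.9]. The combinations $T$ converge pointwise to $S$ as $n\to\infty$, and therefore so do the $S_n$. $\square$
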